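\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\KS}{K}
\newcommand{\B}{\mathbb{B}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Non-decomposability by the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We give a short proof of Shen's theorem that some computable function of three $n$-bit strings cannot be decomposed into binary steps on any incompressible triple. Here the two intermediate strings have length $m$, each step has complexity less than $c$, and we assume $3c\le n-O(1)$ and $2m+c\le 3n-O(\log n)$. For $c=O(\log n)$ we also show that the function $xz+y$ over the field with $2^n$ elements has this property.
\end{abstract}

\section{Introduction}

Hilbert's 13th problem is about reducing functions of three variables to functions of two. On finite domains the obstacle to such a reduction is the limited size of the intermediate values. Hansen, Lachish and Miltersen~\cite{hlm} studied this obstacle for circuits that operate on words. Shen~\cite{shen} studied it for compositions of the form
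$$
T(x,y,z)=t(a(x,y),b(y,z)).
$$

Let $x,y,z$ and $T(x,y,z)$ be $n$-bit strings. Intermediate values of $1.5n$ bits each are always enough, since together they can carry the entire input. The concluding result of Shen's paper~\cite[Theorem~5.2]{shen} says that for some computable $T$ this is optimal up to $O(\log n)$ bits, in a very strong sense. The bound holds for \emph{every} incompressible triple, even if the three steps are performed by short programs chosen specially for that triple. This is the theorem we reprove. (The results of~\cite{shen} about predicates and cellular automata do not depend on it, and we do not discuss them.)

The original proof, the only one we know of, starts with a random function. It bounds the probability that three given multi-valued functions cover it, and takes a union bound over all such triples of functions. This gives one hard input. The argument is then repeated, with another notion of covering and the Chernoff inequality, to make most inputs hard.

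We replace all this by one application of the pigeonhole principle. A function can be written down entry by entry, and an entry that has a decomposition can be replaced by its three programs, which are shorter. So a function that cannot be written down concisely has few such entries. No probabilities, tail bounds or multi-valued functions are needed, and the same function serves all admissible values of the parameters.

Two ingredients are kept from~\cite{shen}: we take the first function with a decidable property, and we use that the elements of a small enumerable set are compressible. Replacing a probability estimate by a code is a well-known method; see~\cite{lv,mmr}. In particular, Gennaro and Trevisan~\cite{gt} shortened the table of a permutation by omitting the entries that an adversary can recover.

Section~\ref{sec:general} contains this proof (Theorem~\ref{th:main}), preceded by a short proof of Shen's version for a single triple. Section~\ref{sec:explicit} is a supplement. It answers Shen's request for a lower bound for an explicit function, in a narrower range of parameters. The three proofs are independent of each other.

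\section{Decomposition of strings}\label{sec:general}

Let $\B^n$ be the set of $n$-bit strings; all logarithms are binary. We use plain Kolmogorov complexity $\KS$. So we fix an optimal partial computable function $U$, and $\KS(w|u,v)$ is the least length of a string $p$ with $U(p,u,v)=w$.

Let $x,y,z,t\in\B^n$. An \emph{$(m,c)$-decomposition} of $t$ over $(x,y,z)$ is a pair of strings $a,b\in\B^m$ such that
$$
\KS(a|x,y)<c,\qquad \KS(b|y,z)<c,\qquad \KS(t|a,b)<c.
$$
In other words,
\begin{equation}\label{eq:programs}
t=U\bigl(r,\,U(p,x,y),\,U(q,y,z)\bigr)
\end{equation}
for some $p,q,r$ of length less than $c$, and both inner values have length $m$.

\subsection{One hard triple}

The following statement is Theorem~5.1 of~\cite{shen}. It is proved there by a construction in stages, with a new triple at each stage. One can instead name the triple at once, using the classical observation (going back to Barzdin, see~\cite{lv}) that knowing how many computations halt is enough to find them all.

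\begin{theorem}\label{th:one}
Let $3c\le n$ and $2m+c<3n$. Then there are $x,y,z,t\in\B^n$ such that $\KS(t|x,y,z)=O(\log n)$ and $t$ has no $(m,c)$-decomposition over $(x,y,z)$.
\end{theorem}

\begin{proof}
There are fewer than $2^{2n+c}+2^{2m+c}\le 2^{3n}$ computations $U(p,u,v)$ with $|p|<c$ and $|u|=|v|\in\{n,m\}$. Write the number of those that halt as a $3n$-bit string $xyz$. Given $x,y,z,m,c$, we can run these computations until that many have halted, and then list all strings that have an $(m,c)$-decomposition over $(x,y,z)$. By~\eqref{eq:programs} there are fewer than $2^{3c}\le 2^n$ of them. Let $t$ be the first $n$-bit string missing from the list.
\end{proof}

\subsection{All incompressible triples}

Here is the main theorem.

\begin{theorem}\label{th:main}
Given $n$, one can compute a total function $T_n\colon\B^n\times\B^n\times\B^n\to\B^n$ so that the following holds. For every $d$ there is a constant $g$ such that, whenever
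\begin{equation}\label{eq:range}
3c\le n-g\qquad\text{and}\qquad 2m+c\le 3n-3\log n,
\end{equation}
the string $T_n(x,y,z)$ has no $(m,c)$-decomposition over $(x,y,z)$ for any triple with $\KS(x,y,z)\ge 3n-d$.
\end{theorem}

In~\cite{shen} the second condition is printed as $m\le 1.5n-O(\log n)$. For $c=O(\log n)$ this is the same thing. For larger $c$ the proof given there also uses $2m+c\le 3n-O(\log n)$, and the statement is false without the term $c$. Indeed, let $m=\lceil 1.4n\rceil$ and $c=\lfloor n/4\rfloor$, and let $a$ and $b$ be the first and the last $m$ bits of $xyz$. At most $0.2n$ bits remain, and they fit into the last program. So for large $n$ every triple has a decomposition, whatever computable function is used.

\begin{proof}
We will have $g\ge32$, so only $n\ge 32$ matters. Let $N=2^{3n}$.

\emph{The function.} By a \emph{table} we mean any partial function $V(p,u,v)$ whose arguments satisfy $|u|=|v|$ and $|puv|\le 3n-3\log n$, and whose values are strings of length less than $2n$. A string $w$ of length less than $s$ will be written in exactly $s$ bits as $w10\ldots0$, with $0^s$ standing for ``undefined''. An argument of a table is determined by $puv$ and $|p|$, so a table takes at most $(2N/n^3)\cdot 3n\cdot 2n\le N/2$ bits.

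A \emph{code} of a function $T\colon(\B^n)^3\to\B^n$ starts with an $N$-bit header that contains a table $V$ and a number $k\le n$. Then come $N$ records, one for each triple $(x,y,z)$ in lexicographic order. A record is either
\begin{itemize}
\item the bit $0$ followed by the $n$ bits of $T(x,y,z)$, or
\item the bit $1$ followed by $3k$ bits that give strings $p,q,r$ of length less than $k$ with
\begin{equation}\label{eq:record}
T(x,y,z)=V\bigl(r,\,V(p,x,y),\,V(q,y,z)\bigr).
\end{equation}
\end{itemize}
Given $n$, we can check whether a string is a code and recover the unique function it describes, just by looking into its header. There are $2^{nN}$ functions and fewer strings of length less than $nN$. So we can compute \emph{the first function that has no code shorter than $nN$ bits}. This is $T_n$.

\emph{Few triples are decomposable.} Fix an integer $j\ge2$, let $g=2^{2j+1}$, and let $n\ge g$. Put $k=\lfloor(n-g)/3\rfloor$. Let $V$ be the restriction of $U$ to the arguments and values allowed in a table. Call a triple \emph{easy} if~\eqref{eq:record} holds for $T_n$, this $V$, and some $p,q,r$ of length less than $k$. By~\eqref{eq:programs}, a triple is easy if it has an $(m,c)$-decomposition with $m,c$ as in~\eqref{eq:range}. Indeed, $c\le k$, and both $2m+c$ and $2n+c$ are at most $3n-3\log n$.

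Let $h$ be the number of easy triples. Encode $T_n$ using records of the second kind for all of them. Each such record saves $n-3k\ge g$ bits, so
$$
nN\ \le\ N+(n+1)N-gh,\qquad\text{that is,}\qquad h\le 2N/g=2^{3n-2j}.
$$

\emph{They are compressible.} Knowing $n$ and $j$, we can enumerate the easy triples by running $U$. Describe an easy triple by $0^j1$ followed by its index in this enumeration, written in exactly $3n-2j$ bits. This string determines $j$, then $n$ (by its length), and then the triple. Hence $\KS(x,y,z)\le 3n-j+O(1)$ with an absolute constant. It remains to choose $j$ so large that this is less than $3n-d$.
\end{proof}

\section{A bound for an explicit function}\label{sec:explicit}

The function $T_n$ is found by exhaustive search. Shen asked for a bound of the same kind, even a non-optimal one, for an explicit function \cite[Section~5, Remark~2]{shen}. An explicit lower bound is known in a related model, namely for exact computation by four binary gates on $n$-bit words~\cite{hlm}. We show that in our setting one multiplication and one addition suffice if $c$ is small.

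Identify $\B^n$, computably in $n$, with the field $F$ of $Q=2^n$ elements.

\begin{theorem}\label{th:explicit}
Let $m,c\le 2n$. If $xz+y$ has an $(m,c)$-decomposition over $(x,y,z)$, then
$$
\KS(x,y,z)\le 3n-\tfrac25(1.5n-m)+3c+O(\log n).
$$
\end{theorem}

So for $c=O(\log n)$ and $m\le 1.5n-C\log n$, where the constant $C$ is large enough, no incompressible triple has a decomposition. We first treat three fixed programs.

\begin{lemma}\label{lem:explicit}
Let $M=2^m\le Q^2$, and consider functions $\alpha,\beta\colon F^2\to\B^m$ and $\tau\colon\B^m\times\B^m\to F$. If
$$
\tau(\alpha(x,y),\beta(y,z))=xz+y
$$
for $\delta Q^3$ triples, then $\delta^{5/2}\le 512\,M/Q^{3/2}$.
\end{lemma}

The idea is that two triples with the same intermediate values satisfy $xz-x'z'=y'-y$. This is an incidence between a point $(z,z')$ and a line with coefficients $(x,x')$. The standard K\H{o}v\'ari--S\'os--Tur\'an count~\cite{kst} shows that such incidences are rare.

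\begin{proof}
We may assume $\delta\ge 8/Q$, since otherwise the bound is trivial. Let $S_0$ consist of the triples with $x,z\ne0$ for which the equality holds; then $|S_0|\ge\frac34\delta Q^3$. Call a pair $(x,y)$, or a pair $(y,z)$, \emph{heavy} if it extends to at least $\delta Q/4$ triples of $S_0$. Let $S$ consist of the triples of $S_0$ in which both pairs are heavy; then $|S|\ge\frac14\delta Q^3$.

Put $k=4/\delta$. For given $y$ and $a$, at most $k$ heavy pairs $(x,y)$ satisfy $\alpha(x,y)=a$. Indeed, no $z$ extends two of them, because the equation $xz+y=\tau(a,\beta(y,z))$ with $z\neq0$ determines $x$. The symmetric statement holds for $\beta$.

Cut each level set of $\alpha$ into blocks of size $Q^2/M$ and at most one smaller block. This gives at most $2M$ blocks. Do the same for $\beta$. A \emph{collision} is an ordered pair of triples $(x,y,z),(x',y',z')\in S$, possibly equal, that have the same $\alpha$-block and the same $\beta$-block. By the Cauchy--Schwarz inequality there are at least $|S|^2/(2M)^2$ collisions. At most $k^2Q^3$ of them have $y=y'$.

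Now fix $y\ne y'$. Let $L$ be the set of all $(x,x')$ such that $(x,y)$ and $(x',y')$ are heavy and lie in one $\alpha$-block. Define the set $P$ of pairs $(z,z')$ in the same way using $\beta$; note that $|P|\le kQ$. Each $(x,x')\in L$ defines the line $xZ-x'Z'=y'-y$ in $F^2$. These lines are distinct, since the right-hand side is fixed and non-zero. Let $i_w$ be the number of them that pass through $w\in P$. Two lines meet at most once, so $\sum_w i_w(i_w-1)\le|L|^2$. Hence the number of collisions with these $y,y'$ is at most
$$
\sum_{w\in P} i_w\ \le\ |P|+\sum_{w\in P}\sqrt{i_w(i_w-1)}\ \le\ |P|+|L|\sqrt{kQ}.
$$

Blocks have size at most $Q^2/M$, so the sum of $|L|$ over all $y\ne y'$ is at most $Q^4/M$, and the same is true for $|P|$. Comparing the lower and upper bounds for the number of collisions, we get
$$
\frac{\delta^2Q^6}{64M^2}\ \le\ k^2Q^3+2\sqrt{kQ}\,\frac{Q^4}{M}.
$$
For $\lambda=M/(\delta^{5/2}Q^{3/2})$ this reads $\frac1{64}\le16\delta\lambda^2+4\lambda$. Since $\delta\le1$, it follows that $\lambda\ge\frac1{512}$.
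\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:explicit}]
Fix $p,q,r$ in~\eqref{eq:programs}. They define functions $\alpha,\beta,\tau$, if we replace undefined values and values of the wrong length by strings of zeros. By Lemma~\ref{lem:explicit}, these programs provide a decomposition for $O(2^{3n-\frac25(1.5n-m)})$ triples. There are fewer than $2^{3c}$ choices of $p,q,r$. The triples that have a decomposition can be enumerated given $n,m,c$, so each of them is described by these three numbers and its index in the enumeration.
\end{proof}

\subsection*{Remarks and questions}

\textbf{1}. The constants in~\eqref{eq:range} are left unspecified in~\cite{shen}, and we chose them for convenience. If $m$ and $c$ are computable functions of $n$, a more economical code gives better ones. Fix $i$, let $s=2^{3n-i}$, and assume that $3c<n-i-3$, that $2m+c\le 3n-\log n-i-2$, and that $n$ is large.

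Keep in the table only the arguments listed in the proof of Theorem~\ref{th:one}; then it fits into $s$ bits. Take $k=c$ and use exactly $s$ records of the second kind. Replace the leading bits of the records by the index of the set of these $s$ positions; there are $\binom Ns\le 2^{(i+2)s}$ such sets. The resulting codes have $nN-(n-3c-i-3)s<nN$ bits. For the first function without such a code, fewer than $s$ triples have a decomposition, and their complexity is at most $3n-i+O(\log i)$.

\textbf{2}. Theorem~\ref{th:explicit} gives nothing unless $2m+15c<3n$. Is there a polynomial-time computable function that works in the entire range~\eqref{eq:range}?

\end{document}
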